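# Worst-Case Behavior of the Cycle-Blocking Rule for the Primal Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tarjan's cycle-blocking rule solves a minimum-cost circulation problem on $n$ vertices in at most $n^{(\log n)/2+O(1)}$ primal simplex pivots. The rule repeatedly selects a negative cycle in a contracted graph, by a method that is left open. We show that every method of selection gives at most $n^{(\log n)/2-\log\log n+O(1)}$ pivots. We prove that this bound is tight to within a polynomial factor for two natural methods: taking the cheapest piece of a linear-time cycle decomposition, and taking a cheapest simple cycle. For a third method, taking a minimum mean cycle, we prove a lower bound of $n^{(\log n)/2-2\log\log n-O(1)}$. The examples are sparse networks with a prescribed starting basis. All the pivots counted are nondegenerate and are spent on blocking a single cycle. Whether some other method of selection makes the rule polynomial on all graphs remains open.

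## 1. Introduction

Zadeh [10] showed that the primal network simplex algorithm can take exponentially many pivots under Dantzig's rule. The first subexponential rule is due to Tarjan [9]. It imitates the minimum mean cycle-canceling algorithm of Goldberg and Tarjan [4]: it chooses a cycle of minimum mean cost and pivots on arcs of that cycle until the cycle is *blocked*. Only polynomially many cycles have to be blocked. Each blocking is done by a recursive contraction procedure, and the total number of pivots is at most $n^{(\log n)/2+O(1)}$. (Logarithms are binary throughout.) On planar graphs, a special choice of cycles within the recursion gives a polynomial bound.

Polynomial bounds for general graphs came from other rules. Tarjan [9] and Goldfarb and Hao [5] obtained them by permitting pivots that increase the cost. Orlin [7] then gave a polynomial rule without such pivots. For the underlying cycle-canceling algorithm, Radzik and Goldberg [8] determined the worst-case number of iterations.

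These results do not tell us whether the superpolynomial term in [9] belongs to the blocking procedure or only to its analysis. We know of no earlier superpolynomial lower bound for the procedure. The exponential examples for other rules [2,3,10] cannot force exponential behavior here, since the procedure is subexponential on every input.

We show that the term belongs to the procedure. If the choices left open in [9] are made in the worst way, the maximum number of pivots is

$$n^{(\log n)/2-\log\log n\pm O(1)}.$$

Thus the analysis can be improved by a factor of $n^{\log\log n}$, up to polynomial factors, and no further. The lower bound holds for two natural ways of making the choices, which we call *peeling* and *cheapest-cycle selection*. For peeling it needs only integer costs of magnitude at most two. Using the minimum mean criterion throughout the recursion does not reduce the coefficient $1/2$ either. None of the examples relies on tie-breaking or on degenerate pivots.

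Our starting point is Zadeh's idea of driving flow alternately forward and backward through a smaller network. We use it in the form given by Disser and Skutella [3], including their one-unit staggering of capacities. Repeating the smaller instance many times at each of logarithmically many levels is familiar from Carstensen's lower bound for parametric shortest paths [1]. The new work is to place every entering arc on one simple cycle and to make the recursive contractions find these arcs in the right order. To match the upper bound, we must do this while the network only about doubles in size at each level.

Section 2 fixes terminology. Section 3 describes the blocking procedure and proves the upper bound. Section 4 constructs a long sequence of pivots, and Section 5 embeds it in one cycle blocking. Sections 6 and 7 assign costs and derive the lower bounds. Section 8 discusses what remains open.

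## 2. Terminology

We work in the circulation model of [9]. A *network* $G$ is a connected graph on $n$ vertices. Each edge gives two opposite arcs, which have capacities and have opposite costs. Given a circulation, an arc is *residual* if its flow can be increased and *saturated* otherwise. A *basis* is a circulation together with a spanning tree $T$ containing every edge whose two arcs are both residual. An arc is *pseudo-residual* if it is residual or its edge is in $T$.

A *pivot* on a residual nontree arc is allowed when the cycle that the arc forms with $T$ has negative cost. It sends as much flow as possible around this cycle. The arc *enters* the tree, and a saturated arc of the cycle *leaves*. The pivot is *nondegenerate* if the amount sent is positive.

A *trail* is a directed walk with no repeated arc. The *mean* of a cycle is its cost divided by its number of arcs. When we contract tree edges we retain loops and parallel arcs, and we count a loop as a simple cycle. A simple cycle of a contracted graph extends uniquely to a simple cycle of $G$ by insertion of contracted tree paths. Its *cost* is the cost of this extension, which equals the sum of its reduced costs with respect to $T$.

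For a set $X$ of arcs, $\langle X\rangle$ denotes the directed multigraph formed by $X$ after all tree edges not in $X$ have been contracted.

## 3. Cycle Blocking and a Sharper Upper Bound

The algorithm of [9] repeatedly takes a negative pseudo-residual simple cycle $\Gamma$ of minimum mean. It *blocks* $\Gamma$ by pivoting until some arc of $\Gamma$ is no longer pseudo-residual.

**Theorem 3.1** [9, Theorem 4.6]. On a network with $m$ arcs, the algorithm stops after $O(nm^2\log n)$ blockings.

The blocking procedure maintains a *chain* $\Gamma=\Gamma_1\supseteq\Gamma_2\supseteq\dots\supseteq\Gamma_d$, initially with $d=1$. Let $G_1=G$, and let $G_{i+1}$ be $G$ with the tree edges off $\Gamma_i$ contracted. Each $\Gamma_i$ is a negative simple cycle of $G_i$, so $\langle\Gamma_i\rangle$ is a negative closed trail in $G_{i+1}$. Let $\alpha_i\ge1$ be the number of nontree arcs of $\Gamma_i$. The procedure alternates two operations.

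*Extend.* While $\alpha_d\ge2$, select a negative simple cycle of $\langle\Gamma_d\rangle$ and append it to the chain.

*Pivot.* Pivot on the nontree arc of $\Gamma_d$. Find the largest $j\le d$ such that the leaving edge was not contracted in $G_j$, and discard the cycles after $\Gamma_j$.

If $j=d$, the leaving arc is an arc of $\Gamma_d$, and $\Gamma$ is blocked. Otherwise the leaving edge lies on $\Gamma_1,\dots,\Gamma_{j-1}$ but not on $\Gamma_j$. Then $\alpha_j$ drops by one. For $i<j$, the number $\alpha_i$, the graph $\langle\Gamma_i\rangle$, and the costs of its cycles do not change.

Any negative simple cycle may be selected in *Extend*. We consider three *selection rules*.

*Peeling.* List $\Gamma$ starting from its lowest-numbered vertex, and let each $\Gamma_i$ inherit this order. Walk along the list in $\langle\Gamma_i\rangle$, keeping a simple path and cutting off a cycle whenever the walk returns to that path. Select the cheapest cycle cut off. This takes linear time, and it directly implements the decomposition argument of [9, Lemma 4.7].

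*Cheapest-cycle selection.* Select a simple cycle of minimum cost.

*Minimum mean selection.* Select a simple cycle of minimum mean.

The cycles retained after a pivot were selected in graphs that have not changed. Hence, if a rule's selections are unique, we may find each entering arc by rebuilding the chain from $\Gamma$.

We now bound the number of pivots for arbitrary selections. Passing from $G_i$ to $G_{i+1}$ merges the vertices of $\Gamma_i$ into classes. Let $\kappa_i$ be the number of classes with two or more members, and let $\tau_i$ be their total size. The next lemma refines the halving argument of [9, Lemma 4.9].

**Lemma 3.2.** We have $\tau_i-\kappa_i=\alpha_i-1$ and $\kappa_i\le\alpha_i-1$. If $i<d$, then $\tau_{i+1}\le\kappa_i$.

*Proof.* The $|\Gamma_i|-\alpha_i$ tree edges of $\Gamma_i$ form a spanning tree of $G_{i+1}$. Counting the vertices of $G_{i+1}$ in two ways gives $|\Gamma_i|-\tau_i+\kappa_i=|\Gamma_i|-\alpha_i+1$. This is the first claim, and the second follows from $\tau_i\ge2\kappa_i$.

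A vertex counted by $\tau_{i+1}$ meets a tree edge of $G_{i+1}$ that is off $\Gamma_{i+1}$. That edge is on $\Gamma_i$. The trail $\langle\Gamma_i\rangle$ therefore passes through the vertex at least twice, so the vertex is counted by $\kappa_i$. □

**Theorem 3.3.** With any selections, the algorithm makes at most $n^{(\log n)/2-\log\log n+O(1)}$ pivots.

*Proof.* By Theorem 3.1 it suffices to bound one blocking. Call the period during which a given $\Gamma_i$ stays in the chain an *$i$-phase*. Let $F(t)$ be the largest number of pivots in an $i$-phase, for any $i$, that begins with $\tau_i\le t$.

During such a phase the classes only split, so $\tau_i\le t$ throughout. For each positive value $p$ of $\alpha_i-1$ there is at most one $(i+1)$-phase. By Lemma 3.2 it begins with $\tau_{i+1}\le\kappa_i\le\min\{p,t-p\}$, and $\kappa_i\ge1$. At most one pivot is made with $\alpha_i=1$. Therefore

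$$F(t)\le 1+2\sum_{1\le p\le t/2}F(p).$$

Put $\ell=\log n$. Unrolling gives $F(n)\le\sum_{0\le j\le\ell}2^jS_j$. Here $S_j$ counts the sequences of positive integers $p_1,\dots,p_j$ with $2p_1\le n$ and $2p_{i+1}\le p_i$. This is essentially Mahler's binary partition problem [6], and a volume estimate is enough for us.

Set $p_{j+1}=0$ and $y_i=p_i-2p_{i+1}\ge0$. The integer vector $y$ determines the sequence, and $\sum_i2^iy_i=2p_1\le n$. The disjoint cubes $y+[0,1)^j$ lie in the simplex $\{\xi\ge0:\sum_i2^i\xi_i\le3n\}$. Hence

$$S_j\le \frac{(3n)^j}{j!\,2^{j(j+1)/2}}.$$

Using $1/j!\le e^\ell/\ell^j$ and maximizing over $j$, we get

$$F(n)\le(\ell+1)\,e^\ell\max_j\,(6n/\ell)^j\,2^{-j^2/2}\le(\ell+1)\,e^\ell\,2^{(\log(6n/\ell))^2/2}.$$

The logarithm of the last expression is $\ell^2/2-\ell\log\ell+O(\ell)$. □

## 4. A Long Sequence of Pivots

From now on every edge has a designated direction, and "arc" means an edge in that direction. We write $x(\cdot)$ for the amount by which the flow on an arc can be decreased. Capacities in the designated directions will be too large to matter.

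A *link* with *start* $u$ and *end* $v$ consists of a new *middle vertex* $y$ and two arcs $a=(y,v)$ and $b=(y,u)$. This is the standard device for removing a capacity. Sending flow from $u$ to $v$ raises $x(a)$ and lowers $x(b)$. The link is *empty* if $x(a)=0$ and *full* if $x(b)=0$.

Fix $K\ge1$. The *skeleton* has terminals $s_k,t_k$ for $0\le k\le K$, with $s_0=t_0$, and an arc $z=(t_K,s_K)$. *Level* $k\ge1$ consists of links $e_1,\dots,e_J$ and $f_0,\dots,f_J$, where $J=2^{k+1}+1$:

- For odd $j$, link $e_j$ goes from $s_k$ to $s_{k-1}$, and $f_j$ goes from $t_{k-1}$ to $t_k$.
- For even $j$, link $e_j$ goes from $s_k$ to $t_{k-1}$, and $f_j$ goes from $s_{k-1}$ to $t_k$.

Level 0 has no links. The links of a level are *ranked*, from lowest to highest, in the order

$$f_0,f_2,\dots,f_{J-1},\quad f_1,f_3,\dots,f_J,\quad e_1,e_2,\dots,e_J.$$

Let $\Theta_0=1$. At level $k$ put $q=\Theta_{k-1}+1$ and $\Theta_k=(J-1)q+3$. Let $U=2\Theta_K$. The *rest state* of the level is as follows.

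| link | $e_1$ | $f_0$ | $e_J,\ f_J$ | all others |
|---|---|---|---|---|
| $x(a)$ | $U$ | $U$ | $0$ | $0$ |
| $x(b)$ | $q+1$ | $2$ | $U$ | $q$ |

Each level always has one *current* $e$-link and one *current* $f$-link. At rest these are $e_1$ and $f_0$. We define two continuous movements of flow through the current links. Both do nothing at level 0.

*Sweep of level $k$.* Begin with levels $k$ and below at rest, and send $\Theta_k$ units from $s_k$ to $t_k$. When a current link becomes full, replace it by the link of the same letter and next index. While $e_j$ and $f_{j-1}$ are current, they share a terminal and lower levels are not used. While $e_j$ and $f_j$ are current, cross level $k-1$ by a sweep if $j$ is odd and by a reset if $j$ is even. For $j=J$, perform only the first unit of that sweep.

*Reset of level $k$.* Begin where a sweep ends, and send $\Theta_k$ units from $t_k$ to $s_k$. When a current link becomes empty, replace it by the link of the same letter and next lower rank. If $k\ge2$, any flow that must cross level $k-1$ uses that level's links $e_1$ and $f_0$.

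We call the replacement of a current link, at any level, an *event*.

**Lemma 4.1.** Sweeps and resets are well defined, and a reset returns levels $k$ and below to rest. No event occurs at the first or last instant of either movement, and no two events are simultaneous. A sweep of level $K$ has more than $2^{K(K+1)/2}$ events.

*Proof.* We use induction on $k$ and measure time by the amount sent. In a sweep, for $j<J$, link $e_j$ fills at time $jq+1$ and $f_j$ fills at time $jq+2$. These times are distinct because $q\ge2$, and they lie in $[2,\Theta_k-1]$. The current pair is always $(e_j,f_{j-1})$ or $(e_j,f_j)$.

For $j<J$, the pair $(e_j,f_j)$ is current for $q-1=\Theta_{k-1}$ units. Level $k-1$ therefore performs $2^k$ complete sweeps, each followed by a complete reset. Their events lie strictly between events of level $k$. The pair $(e_J,f_J)$ is current for one unit, which causes no lower event.

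In a reset, $f$-links empty at times $iq+1$ for $0\le i\le J-1$, and $e$-links empty at times $iq+2$ for $0\le i\le J-2$. These times are distinct and interior. At the end, $x(b)$ equals $2$ on $f_0$ and $q+1$ on $e_1$, so level $k$ is at rest.

It remains to check that a reset causes no lower event. Let $\theta$ be the net flow from $s_{k-1}$ to $t_{k-1}$, relative to rest. It begins at 1 and ends at 0. It cannot increase while the current $f$-link has odd index, and it cannot decrease while that index is even. All the odd indices are used first, so $\theta\le1$ throughout. An event at level $k-1$ would require $\theta\ge2$ or $\theta\le-U$, so none occurs.

Finally, the number $E_k$ of events in a sweep satisfies $E_1>2$ and $E_k>2^kE_{k-1}$. □

A *step* is the interval between two consecutive events of the sweep of level $K$. Inside a step, both arcs of each current link have $x>0$, and exactly one arc of every other link does. The current links form a spanning tree on the terminals, since each level attaches two leaves. Thus $z$ and the link arcs with $x>0$ form a connected spanning graph with exactly one cycle, around which the flow moves.

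Exactly one of these link arcs has $x=0$ when the step begins. It belongs to the link that has just become current, and we call it the *entering arc* of the step. The remaining arcs, including $z$, form a spanning tree. When the step ends, exactly one arc reaches $x=0$. Each step therefore has the effect of a nondegenerate pivot with a unique leaving arc.

## 5. Embedding the Sequence in One Blocking

We enlarge the skeleton with two kinds of arcs. A *tie* starts with $x=U$ and will always be in the tree. A *dummy* has $x=0$ and will never be in the tree. Contracting all ties and deleting all dummies will give back the skeleton.

We build directed graphs $D_0,M_0,D_1,M_1,\dots,D_K,M_K$. The arcs of $D_k$ are partitioned into a trail $W_k^+$ from $s_k$ to $t_k$ and a trail $W_k^-$ from $t_k$ to $s_k$. The first will produce a sweep and the second a reset. The graph $D_0$ has the one vertex $s_0=t_0$ and two dummy loops, $W_0^+$ and $W_0^-$.

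*From $D_k$ to $M_k$.* Unfold $W_k^+$ and $W_k^-$ into vertex-disjoint simple paths $P_k^+$ and $P_k^-$, making one copy of a vertex for each visit to it. On each path, join successive copies of the same vertex by a tie. If a vertex has copies on both paths, create a *hub* and join it by ties to one copy on each path. Give every new tie an antiparallel dummy, its *twin*. The directions of the ties will be chosen later. Contracting the new ties and deleting their twins gives back $D_k$.

The phrase "ties of $M_k$" will mean these new ties only. We group them with their twins into closed trails called *detours*. A tie between copies on one path gives a detour of two arcs, based at the earlier copy. A hub gives a detour of four arcs, based at its neighbor on $P_k^+$, which goes through the hub to $P_k^-$ and back.

*From $M_{k-1}$ to $D_k$.* Let $\sigma(j)$ be $+$ for odd $j$ and $-$ for even $j$. Add $s_k$, $t_k$, and the links of level $k$. Link $e_j$ ends at the first vertex of $P_{k-1}^{\sigma(j)}$, and $f_j$ starts at the last vertex of $P_{k-1}^{\sigma(j)}$. These vertices are copies of the terminals prescribed by the skeleton.

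Form trails $\hat P^\pm$ from $P^\pm_{k-1}$ by inserting each detour at its base and a new dummy loop after every $K$th arc of the path. The trail $W_k^+$ passes in order through the items

$$a(e_J),\dots,a(e_1),\quad \hat P^+,\quad \hat P^-,\quad a(f_J),\dots,a(f_0).$$

The trail $W_k^-$ passes through the $b$-arcs of level $k$ in order of increasing rank. In both trails we put a new dummy, called a *connector*, before the first item, between successive items, and after the last item. Some connectors are loops. The dummies of $W_k^+$ that are not on $P_{k-1}^\pm$ are called *fresh*.

The network $N$ is obtained from $M_K$ by deleting the twins of its ties and the dummies of $P_K^-$, and adding $z$ from the last vertex of $P_K^+$ to the first. The cycle to be blocked is $\Gamma=P_K^+\cup\{z\}$.

Give the link arcs the values of $x$ that they have at the first event, and put $x(z)=U$. Start with zero flow, with capacity $U$ on every arc and capacity $x$ on its reversal. The arcs with $x>0$ form the starting tree. All edges but one lie on this tree or on $\Gamma$, so $N$ is sparse.

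**Lemma 5.1.** $N$ has $O(K2^K)$ vertices and arcs.

*Proof.* Let $D_k$ have $m_k$ arcs and $m_k-\nu_k$ vertices. The trail $W_k^-$ has $O(2^k)$ vertices, so $M_k$ has $O(2^k)$ hubs. It therefore has $m_k+O(2^k)$ vertices and $\nu_k+O(2^k)$ new ties. Hence

$$m_{k+1}\le m_k+2\nu_k+m_k/K+O(2^k),\qquad \nu_{k+1}\le2\nu_k+m_k/K+O(2^k).$$

The quantity $\beta_k=\max\{m_k,2\nu_k\}$ satisfies $\beta_{k+1}\le2(1+1/K)\beta_k+O(2^k)$. Since $(1+1/K)^K<3$, we get $\beta_K=O(K2^K)$. □

Now fix a step. The tree $T$ and the words "full" and "empty" refer to its beginning. A level is *active* if it is performing a sweep, possibly cut short, or a reset. This includes level 0 when level 1 calls on it. The active levels are $K,K-1,\dots$, down to some lowest one. Every level above that one is sweeping, with current links of equal index.

For an active level $k$, let $R_k$ consist of $z$ and the $a$-arcs of the current links above level $k$. Put $X_k=R_k\cup W_k^+$ for a sweep and $X_k=R_k\cup W_k^-$ for a reset. Thus $X_K=\Gamma$. The next lemma describes the graphs in which selections will be made, and names a *target* cycle in each.

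**Lemma 5.2.** Let $k$ be active. In $\langle X_k\rangle$, the set $R_k$ is a path from the end of the trail $X_k\setminus R_k$ to its start, and it meets the trail nowhere else. Moreover:

(A) Suppose level $k\ge1$ is sweeping and $e_j$ is current. The only vertices of $D_k$ that are merged are the middle vertices of nonfull level-$k$ links with their starts. The target is the simple cycle
$$Y=R_k\cup\{a(e_j),a(f_j)\}\cup P_{k-1}^{\sigma(j)}.$$
If $f_j$ is current, then $Y=X_{k-1}$.

(B) Suppose that in (A) the current $f$-link is $f_{j-1}$. Then $\langle Y\rangle$ consists of the simple cycle $R_k\cup\{a(e_j)\}$ and the closed trail $W_{k-1}^{\sigma(j)}\cup\{a(f_j)\}$, which meet only at $t_k$. The target is the former.

(C) Suppose level $k\ge1$ is resetting. The simple cycles of $\langle X_k\rangle$ through $z$ are the sets $R_k\cup\{b(f),b(e)\}$, where $f$ and $e$ are a nonempty $f$-link and a nonempty $e$-link of level $k$. The target uses the current links, which are the highest-ranked nonempty ones.

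(D) If $k=0$, then $\langle X_0\rangle$ is the cycle $R_0$ together with one dummy loop. The target is $R_0$.

*Proof.* The ties of $M_k,\dots,M_K$ are not in $X_k$. Contract them, and ignore dummies outside $X_k$. This leaves $D_k$, less some dummies, attached to the higher levels of the skeleton and to $z$. A noncurrent link above level $k$ has one tree arc, whose contraction only absorbs the middle vertex. A current link there has its $b$-arc contracted, so its $a$-arc runs from its start to its end. This proves the claim about $R_k$, and also (D).

In (A), the tree arcs of $D_k$ outside $W_k^+$ are exactly the $b$-arcs of the nonfull links of level $k$. Both $e_j$ and $f_j$ are nonfull, so $Y$ is a simple cycle.

In (B), both arcs of $f_{j-1}$ are in $T$ and neither is in $Y$. Their contraction merges $t_k$ with the start of $W_{k-1}^{\sigma(j)}$, which is the end of $e_j$. Every other link of level $k$ has just one contracted arc.

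In (C), the current links below level $k$ have both arcs in $T$, so $M_{k-1}$ contracts to one vertex $o$. The middle vertices of nonempty $f$-links merge with $t_k$, and those of nonempty $e$-links merge with $o$. The links $f_0$ and $e_1$ are nonempty. Thus the only nonloop arcs leaving $t_k$ are the arcs $b(f)$ with $f$ nonempty, and they lead to $o$. A connector leaving $o$ leads to $t_k$, to $o$, or to a middle vertex whose only exit returns to $o$. A simple path to $s_k$ must therefore leave $o$ by some $b(e)$ with $e$ nonempty. □

**Lemma 5.3.** Suppose that $\Gamma$ is negative and that, for every step, a selection rule has the target as its unique choice in each case of Lemma 5.2. Then the blocking of $\Gamma$ begins with at least $2^{K(K+1)/2}$ nondegenerate pivots, each with a unique leaving arc.

*Proof.* We show by induction that the pivots perform the steps. At the beginning of a step, the chain runs through $X_K,X_{K-1},\dots$ toward a target of type (B), (C), or (D). That target consists of $z$ and arcs of current links, so its only nontree arc is the entering arc of the step. If the chain stops earlier, it stops at a superset with only one nontree arc, which must be the same arc.

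After the ties are contracted, the cycle of this pivot is the cycle of the step. Less than $\Theta_K$ flow is sent in all the steps together. So no arc is saturated in its designated direction, and $x$ stays positive on $z$ and on the ties. The pivot therefore performs the step and does not block $\Gamma$. Lemma 4.1 gives the count. □

For the two rules that optimize, we need small costs that distinguish among links. In case (A), call a cycle a *candidate* if it has the form

$$R_k\cup\{a(e_i),a(f_{i'})\}\cup P_{k-1}^{\sigma(i)},$$

where $e_i$ and $f_{i'}$ are nonfull and $i\equiv i'\pmod 2$.

Let $n$ be at least the number of vertices in the finished network. List all links by level from $K$ down to 1, and by increasing rank within a level. Give the links $e_1$ and $f_0$ of every level *weight* $w=0$. Give each other link an integer weight greater than $n$ times the total weight of the links before it. The $a$-arc of a link receives the link's weight $w$, and the connector following that arc in the trail of its own level receives $-w$. All other arcs have weight zero, so every path $P_k^\pm$ has total weight zero. Weights of cycles in contracted graphs are defined in the same way as costs.

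**Lemma 5.4.** Among the candidates in (A), the target uniquely minimizes both the weight and the weight per arc. Among the cycles through $z$ in (C), the target uniquely minimizes the weight. This remains true if ties and dummies are subdivided.

*Proof.* A candidate has weight $w(R_k)+w(e_i)+w(f_{i'})$, with $i\ge j$. If $i>j$, its weight exceeds $n$ times that of the target, and it has at most $n$ arcs. If $i=j$, it has as many arcs as the target, and $f_j$ is the lightest nonfull $f$-link of the required parity.

In (C), the extension of a cycle to $N$ traverses $a(f)$ and $a(e)$ backward. Below level $k$ it uses only ties and possibly the links $e_1,f_0$ of level $k-1$. Its weight is therefore $w(R_k)-w(f)-w(e)$. Among links of one letter, weight increases with rank. □

To *perturb* a cost function is to add $\varepsilon$ times the weights. We take $\varepsilon>0$ rational and small enough to preserve all strict inequalities among the finitely many cycle costs and means that we consider.

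## 6. A Tight Bound for Peeling and Cheapest-Cycle Selection

In this section, a tie between two copies on one path is directed from the later copy to the earlier. A tie at a hub is directed into the hub.

Give $z$ cost $-8$, and give ties and link arcs cost zero. Give the two loops of $D_0$ equal positive costs. For $k=1,\dots,K$, give each fresh dummy of $W_k^+$ a cost greater than the common cost of $P_{k-1}^+$ and $P_{k-1}^-$. Then give the connectors of $W_k^-$ positive costs that make $W_k^-$ and $W_k^+$ equally expensive. Scale all dummy costs so that their sum is less than $1/4$, and perturb.

In every graph of Lemma 5.2, a simple cycle through $z$ now costs less than $-7$, and any other simple cycle costs more than $-1$. Both rules therefore select a cycle through $z$. This settles cases (B) and (D), where there is only one such cycle.

**Lemma 6.1.** Cheapest-cycle selection has the target as its unique choice in every case.

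*Proof.* Case (C) follows from Lemma 5.4. In (A), all candidates have the same cost before perturbation, and a cycle through $z$ with a fresh dummy costs more.

Consider a simple cycle through $z$ with no fresh dummy. It leaves $s_k$ by some $a(e_i)$ and arrives at the first vertex of $P_{k-1}^{\sigma(i)}$. It cannot enter a hub of $M_{k-1}$, because all exits from such a hub are fresh. Nor can it leave the path by another tie of $M_{k-1}$, because such a tie leads to an earlier vertex, already visited. It must follow the whole path and leave by some $a(f_{i'})$. It is thus a candidate, and Lemma 5.4 applies. □

**Lemma 6.2.** If $\Gamma$ is listed starting from the head of $z$, peeling selects the target in every case. This holds even if all costs other than that of $z$ are zero.

*Proof.* The arc $z$ is last in every list, and it closes the entire path kept by the walk. The kept path always leaves each of its vertices by the walk's most recent departure from that vertex. So we can trace the piece containing $z$ by following last departures.

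In (A), the last departure from $s_k$ is $a(e_j)$, since the $e$-links are listed by decreasing index and $e_j$ is the last nonfull one. Every detour through a vertex of $P_{k-1}^\pm$ is based at that vertex or at an earlier one, taking $P_{k-1}^+$ before $P_{k-1}^-$. Hence the last departure from any nonfinal vertex of either path is along that path. The last departure from the final vertex of $P_{k-1}^{\sigma(j)}$ is $a(f_j)$, since $f_j$ has the smallest index among the nonfull links starting there. The piece is therefore $Y$.

In (C), the links are listed by increasing rank. The last departures from $t_k$ and from $o$ are the $b$-arcs of the highest-ranked nonempty $f$-link and $e$-link. □

It remains to make the algorithm choose our cycle for blocking.

**Theorem 6.3.** For every sufficiently large $n$, there is a network with $n$ vertices, $O(n)$ arcs, and integer data, together with a starting basis, on which the algorithm makes at least
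$$n^{(\log n)/2-\log\log n-O(1)}$$
nondegenerate pivots in its first blocking, under either peeling or cheapest-cycle selection. The cycle blocked is the unique minimum mean pseudo-residual cycle. For peeling, the costs can be taken from $\{0,\pm1,\pm2\}$ and the capacities have $O(\log^2n)$ bits.

*Proof.* Replace $z$ by a path of four tree arcs, each with the capacities of $z$ and cost $-2$. Replace every other arc $(u,v)$ of $\Gamma$, of cost $c$, by three things:

- an arc $(u,v')$ of cost $-2$, which takes over the capacities and role of $(u,v)$;
- a dummy $(v',v)$ of cost $-2$;
- a path of two ties from $v'$ to $v$, each of cost $1+c/2$.

The resulting graph is simple. Its arcs of cost $-2$ form a simple cycle $\Gamma'$. Every other arc, and every reversal of an arc, costs more than $-2$. So $\Gamma'$ is the unique minimum mean pseudo-residual cycle. Give the former head of $z$ the lowest vertex number.

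Apart from the subdivision of $z$, the graph $\langle\Gamma'\rangle$ is $\langle\Gamma\rangle$ with extra loops. The old cycles keep their costs. Each new loop costs $-4-c>-5$, so neither rule selects it, and it does not affect the other pieces found by peeling. From $\Gamma_2$ onward, the chains are therefore those already analyzed. Lemmas 5.3, 6.1, and 6.2 give at least $2^{K^2/2}$ pivots.

The network has $O(K2^K)$ vertices. Take the largest $K$ for which it has at most $n$, and add leaves to the tree to reach $n$. Then $K\ge\log n-\log\log n-O(1)$, which gives the bound. Rational costs can be scaled to integers. For peeling we may instead take $c=0$ throughout, and $\log U=O(K^2)$. □

## 7. A Lower Bound for Minimum Mean Selection

Concentrating the negative cost on $z$ would make minimum mean selection prefer short cycles. We therefore spread the cost evenly along the long targets, and let their means decrease slightly from each level to the next one down.

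We give each arc a positive integer *length* $\lambda$. An arc of length $\lambda$ stands for a path of $\lambda$ arcs. The first of these has the cost and role of the original, and the rest are ties of cost zero. A cycle in a chain contains all or none of such a path, so Section 5 still applies. The mean of a cycle is now its cost divided by its length.

Put

$$\Lambda=100K,\qquad\gamma=5/\Lambda,\qquad\mu_k=1-k\gamma,\qquad L=2K+3,$$

$$\rho_k=2(K-k)+1,\qquad H_k=L-\mu_{k+1}\rho_k.$$

Then $0.9\le\mu_k\le1$ for $0\le k\le K+1$, and $2\le H_k\le L$. Link arcs and $z$ have length 1, so $R_k$ has length $\rho_k$. Dummies have length $\Lambda$. The arc $z$ costs $-L$, and ties and link arcs cost zero. We still have to choose the costs of dummies and the directions and lengths of ties.

Given a number $\mu$ and vertex *heights* $h$, the *$\mu$-slack* of an arc $(u,v)$ is

$$c(u,v)+\mu\lambda(u,v)+h(u)-h(v).$$

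The slacks around a cycle sum to its cost plus $\mu$ times its length. If all slacks are nonnegative, every cycle has mean at least $-\mu$, with equality exactly when all its slacks are zero.

**Lemma 7.1.** The remaining choices can be made, with rational costs and with ties of length at most $\Lambda$, so that the following hold.

(i) $M_k$ has heights in which both paths $P_k^\pm$ begin at 0 and end at $H_k$. Their arcs have $\mu_{k+1}$-slack zero, and the ties of $M_k$ have $\mu_{k+1}$-slack in $(0,\mu_{k+1}]$.

(ii) For $k\ge1$, $D_k$ has heights $h$ with $h(s_k)=0$ and $h(t_k)=L-\mu_k\rho_k$. Each level-$k$ middle vertex has the height of its link's start. The level-$k$ $a$-arcs and the arcs of $P_{k-1}^\pm$ have $\mu_k$-slack zero. All other arcs of $W_k^+$ have positive $\mu_k$-slack.

(iii) For $k\ge1$, $D_k$ has heights $g$, constant on $M_{k-1}$, with $g(s_k)\ge g(t_k)$. Each level-$k$ middle vertex has the height of its link's end. All arcs of $W_k^-$ have nonnegative $\mu_{k+1}$-slack.

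*Proof.* We proceed by induction on $k$. At each level we treat the two paths first and the ties of $M_k$ last. For $k=0$, give each of the two dummies cost $H_0-\mu_1\Lambda$, and give its ends in $M_0$ heights 0 and $H_0$.

Let $k\ge1$. Define $h$ on $M_{k-1}$ by adding $\mu_k$ to the heights in (i). Put $h(s_k)=0$ and $h(t_k)=H_{k-1}+2\mu_k=L-\mu_k\rho_k$, and give the middle vertices the heights required in (ii). The level-$k$ $a$-arcs then have slack zero.

Walk along $W_k^+$ with an *offset* $\delta$, initially zero. Each arc adds to $\delta$ its $\mu_k$-slack minus $\gamma$ times its length. On visiting a vertex $v$, give the corresponding copy on $P_k^+$ the height $h(v)+\delta$. Since $\mu_{k+1}=\mu_k-\gamma$, every arc of $P_k^+$ gets $\mu_{k+1}$-slack zero.

On reaching a fresh dummy, choose its cost so that the offset becomes zero. The last connector is an exception: choose its cost so that the offset becomes $\gamma\rho_k<1$. The path then ends at height $H_k$.

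Between successive fresh dummies there are at most $K$ arcs of slack zero, because of the inserted loops. There are also at most four ties of $M_{k-1}$, because each detour contains a twin and at most two ties. Each of these ties raises $\delta$ by at most 1, and no arc in the stretch lowers it by more than $\gamma\Lambda=5$. Thus

$$-5(K+4)\le\delta\le4$$

throughout the walk. The $\mu_k$-slack of a fresh dummy is 5 plus the change in offset across it, so it is at least 1. This proves (ii).

Next define $g$. It is 0 on $t_k$ and the middle vertices of the level-$k$ $f$-links. It is $\mu_{k+1}$ on $M_{k-1}$ and the middle vertices of the level-$k$ $e$-links, and $2\mu_{k+1}$ on $s_k$. Give each copy of $v$ on $P_k^-$ the height $g(v)$, except that the last vertex gets $H_k$. The $b$-arcs have $\mu_{k+1}$-slack zero. Choose the connector costs so that their slacks on $P_k^-$ are also zero. With respect to $g$ on $D_k$, only the last connector has a different slack, namely $H_k-2\mu_{k+1}\ge0$. This proves (iii).

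Finally consider the ties of $M_k$, for any $k\ge0$. Give each hub the height of one of its neighbors. Heights on $P_k^-$ lie in $[0,L]$. For $k\ge1$, so do the values of $h$ on the vertices of $W_k^-$. The ends of any tie therefore differ in height by some $\Delta\le L+5K+24\le34K$. Direct the tie from its lower end to its higher end, arbitrarily if $\Delta=0$, and give it length $\lfloor\Delta/\mu_{k+1}\rfloor+1\le\Lambda$. Its slack lies in $(0,\mu_{k+1}]$, which completes (i). □

Make these choices, and then perturb the costs.

**Lemma 7.2.** $\Gamma$ is the unique minimum mean pseudo-residual cycle at the start. Minimum mean selection has the target as its unique choice in every case of Lemma 5.2.

*Proof.* We argue with the unperturbed costs, except where Lemma 5.4 is used to break a tie.

Take the heights on $M_K$ from (i). All arcs of $\Gamma$, including $z$, have $\mu_{K+1}$-slack zero. So do the $b$-arcs of level $K$, but these are vertex-disjoint from $\Gamma$ and from one another. The ties of $M_K$ have positive slack. The slacks of an arc and its reversal sum to $2\mu_{K+1}\lambda$, so every reversal has positive slack. This proves the first claim.

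In case (A), use the heights $h$. They agree on merged vertices, and $R_k$ has total $\mu_k$-slack zero. By (ii), all slacks are nonnegative and the cycles of slack zero are exactly the candidates. Lemma 5.4 then singles out the target.

In cases (B), (C), and (D), the target has cost $-L$ and length at most $2K+1$, so its mean is less than $-1$. We claim that every cycle avoiding $z$ has mean at least $-1$. For (C) this follows from (iii). For (D) it follows from the cost of the loop.

For (B) with $k\ge2$, use the heights $h$ or $g$ on $D_{k-1}$, according as $\sigma(j)$ is $+$ or $-$. They agree on merged vertices, and all arcs of $W_{k-1}^{\sigma(j)}$ have nonnegative slack. The remaining arc $a(f_j)$ costs zero and runs from the end of that trail to its start, which is no higher. Its slack is nonnegative too. For (B) with $k=1$, the cycles avoiding $z$ are a loop of $D_0$ and a loop of cost zero. This proves the claim.

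The selected cycle therefore contains $z$. In (B) and (D) it must be the target. In (C), the cycles through $z$ have equal lengths and equal unperturbed costs, and Lemma 5.4 applies. □

**Theorem 7.3.** For every sufficiently large $n$, there is a network with $n$ vertices, $O(n)$ arcs, and integer data, together with a starting basis, on which the algorithm with minimum mean selection makes at least
$$n^{(\log n)/2-2\log\log n-O(1)}$$
nondegenerate pivots in its first blocking. The cycle blocked is the unique minimum mean pseudo-residual cycle.

*Proof.* Lemmas 5.3 and 7.2 give at least $2^{K^2/2}$ pivots. After subdivision the graph is simple, since only a dummy can be parallel to a tie of $M_K$. By Lemma 5.1 it has $O(\Lambda K2^K)=O(K^22^K)$ vertices. We may therefore take $K\ge\log n-2\log\log n-O(1)$, add leaves to reach $n$ vertices, and scale the costs to integers. □

## 8. Remarks

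Our lower bounds concern the procedure of [9] under three specified selection rules. They do not apply to all ways of blocking a cycle, and we have not proved them for all selection rules.

One cannot cover all selection rules simply by constructing examples in which every selection is forced. Whenever $\alpha_{i+1}\ge2$, the graph $\langle\Gamma_i\rangle$ has a negative simple cycle other than $\Gamma_{i+1}$. To see this, suppose otherwise. By Lemma 3.2, two distinct vertices $u,v$ of $\Gamma_{i+1}$ lie in one component $B$ of the graph obtained by deleting the arcs of $\Gamma_{i+1}$ from $\langle\Gamma_i\rangle$. All components are Eulerian and, by assumption, have nonnegative cost. Hence $B$ and $\Gamma_{i+1}$ together have negative cost. Cut $\Gamma_{i+1}$ and an Euler tour of $B$ at $u$ and $v$, and rejoin the pieces crosswise into two closed trails. One of them is negative, and neither contains all of $\Gamma_{i+1}$. This is a contradiction.

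Two questions remain. The first is whether this freedom can always be used to make the procedure polynomial, as it can on planar graphs [9, Theorem 4.12]. Selecting a negative cycle with the fewest nontree arcs is one possibility that our examples do not address. The second is the exact worst case of minimum mean selection, for which Theorems 3.3 and 7.3 leave a gap of a factor $n^{\log\log n+O(1)}$.
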